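\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Tightest Convex Extensions for Learning from Constraints:\\
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Shcherbatyi and Andres (2016) expresses the tightest convex
extension of a function of continuous parameters and $n$ binary labels as a
minimum over sets of $n+1$ labelings. As stated, this theorem is false, so it has
no proof at full strength. It fails already for one parameter and two labels, and
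it fails for the L2-regularized hinge loss. We prove a corrected formula, with no
additional hypothesis, by considering a shortest convex combination. The proof
uses only Jensen's inequality and linear algebra. We also show that the number of
labelings in the corrected formula is optimal, and we determine for which
feasible sets the original formula is valid.
\end{abstract}

\section{Introduction}

Our subject is an extension problem. Its data are a finite set
$S\neq\emptyset$, a non-empty set $Y\subseteq\{0,1\}^S$ of \emph{labelings}, a
non-empty convex set $\Theta\subseteq\mathbb{R}^m$ of \emph{parameters}, and a
function $\phi:\Theta\times Y\to\mathbb{R}_0^+$ that is \emph{admissible},
meaning that $\phi(\cdot,z)$ is convex for each $z\in Y$. A \emph{convex
extension} of $\phi$ is a real-valued convex function on $\Theta\times\conv Y$
that agrees with $\phi$ on $\Theta\times Y$. The problem is to describe the
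pointwise greatest one, which is called the \emph{tightest convex extension} and
is written $\phi^{**}$. In learning from constraints, $\phi$ is a regularized
empirical risk
\begin{equation}\label{eq:risk}
\phi(\theta,z)=\omega(\theta)+\frac{C}{|S|}\sum_{s\in S}
l(\langle x_s,\theta\rangle,z_s),
\end{equation}
and $\phi^{**}$ can replace it as the objective of a mixed integer program.

For $y\in\conv Y$, the ways of averaging labelings to $y$ form the polytope
\[
\Lambda(y):=\Big\{\lambda:Y\to\mathbb{R}_0^+\ \Big|\
\sum_{z\in Y}\lambda(z)=1,\ \sum_{z\in Y}\lambda(z)\,z=y\Big\}.
\]
For $\theta\in\Theta$ and $\lambda\in\Lambda(y)$, let
\[
\Psi(\theta,\lambda):=\inf_{t:Y\to\Theta}\Big\{
\sum_{z\in Y}\lambda(z)\,\phi(t(z),z)\ \Big|\
\sum_{z\in Y}\lambda(z)\,t(z)=\theta\Big\}.
\]
In this notation, the main theorem of \citet[Section~3]{SA} asserts that, if
$|Y|>|S|$, then $\phi^{**}=\rho$ for every admissible $\phi$, where
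\begin{equation}\label{eq:rho}
\rho(\theta,y):=\min\big\{\Psi(\theta,\lambda_{yY'})\ \big|\
Y'\subseteq Y,\ |Y'|=|S|+1,\ y\in\conv Y'\big\}
\end{equation}
and $\lambda_{yY'}\in\Lambda(y)$ vanishes outside $Y'$. These coefficients are
unique if $Y'$ is affinely independent. Otherwise, we fix any choice.

\paragraph{The assertion is false.}
Take $Y=\{0,1\}^2$, $\Theta=\mathbb{R}$ and
\[
\phi(\theta,z)=\begin{cases}
(\theta-1)^2 & \text{if } z_1=z_2,\\
(\theta+1)^2 & \text{if } z_1\neq z_2 .
\end{cases}
\]
Let $y=(\frac12,\frac12)$. Any three vertices of the square are affinely
independent and include the ends of exactly one diagonal. So $\lambda_{yY'}$ puts
weight $\frac12$ on each end of that diagonal. Both ends carry the same convex
function of $\theta$, so Jensen's inequality shows that $t\equiv\theta$ attains
$\Psi(\theta,\lambda_{yY'})$. Therefore
\[
\rho(\theta,y)=\min\{(\theta-1)^2,(\theta+1)^2\}.
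\]
At $\theta=-1,0,1$, the values are $0,1,0$. Hence $\rho$ is not convex, and
$\rho\neq\phi^{**}$.

\subsection{Contribution}

Since the theorem cannot be proved as stated, we correct its conclusion and keep
its generality.

In Section~\ref{sec:tight}, we obtain $\phi^{**}$ by making two changes to
\eqref{eq:rho}. The coefficients become variables of the minimization, and
$|S|+1$ is replaced by
\[
\kappa:=\min\{\,|Y|,\ \dim\Theta+\dim Y+1\,\},
\]
where $\dim$ is the dimension of the affine hull. One short argument gives the
existence of $\phi^{**}$, the formula and the bound $\kappa$. This bound is
optimal for every pair $(\Theta,Y)$.

In Section~\ref{sec:scope}, we return to $\rho$. We prove the original formula
for the feasible sets on which it is valid, describe its relation to $\phi^{**}$
beyond these, and refute it for a risk of the form \eqref{eq:risk}.

All proofs are in Appendix~\ref{app:proofs}. The corrected theorem needs only
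Appendix~\ref{app:main}, which uses no result from the cited works.

\section{Related Work}

\subsection{Convex Extensions}

Convex extensions are treated systematically by \citet{TS}. Closest to our
corrected formula is the description of the convex hull of a family of convex
functions by \citet[Theorem~5.6 and Corollary~17.1.3]{R}.
Theorem~\ref{thm:main} can be deduced from it, and we do not claim the formula as
new. Related convex programs are given by \citet{CS} for unions of convex sets,
and by \citet{KS} for envelopes generated by finitely many compact convex sets.

The textbook route forms the convex hull of a union of epigraphs, applies
Carath\'eodory's theorem in one extra dimension, and removes a surplus point by
passing to a face of a simplex. We replace these steps by one minimal choice. The
two moves that exploit this choice are classical. One merges points in a common
convex set. The other shifts weight along an affine dependence, as in the usual
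proofs of Carath\'eodory's theorem and of the existence of basic optimal
solutions of linear programs. In Theorem~\ref{thm:scope}, we split an affine
dependence by sign, as in the proof of Radon's theorem.

\subsection{Learning with Constrained Labels}

The use of $\phi^{**}$ for risks of the form \eqref{eq:risk} is taken from
\citet{SA}. They also construct tractable extensions by splitting the risk into
terms with one binary label each, a case that they relate to work of \citet{JMW}.
For one label, their formula is correct (Corollary~\ref{cor:binary}). Our
counterexamples refer to the statement in the arXiv text of February 2016, which
we have not compared with the proceedings version. We know of no earlier
correction.

\section{Tightest Convex Extensions}\label{sec:tight}

This section describes $\phi^{**}$ by convex combinations in which parameters and
labelings are averaged together.

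\begin{definition}
A \emph{representation} of $p\in\Theta\times\conv Y$ of \emph{length} $k$
consists of points $p_i=(\theta_i,y_i)\in\Theta\times Y$ and weights
$\lambda_i>0$, for $i=1,\dots,k$, with $\sum_i\lambda_i=1$ and
$\sum_i\lambda_ip_i=p$. Its \emph{cost} is $\sum_i\lambda_i\phi(p_i)$.
\end{definition}

The infimum of the costs of the representations of $(\theta,y)$ with distinct
labelings and length at most $k$ is, with $\inf\emptyset=\infty$,
\[
\psi_k(\theta,y):=\inf\big\{\Psi(\theta,\lambda)\ \big|\
\lambda\in\Lambda(y),\ |\supp\lambda|\le k\big\}.
\]

\begin{lemma}\label{lem:short}
Let $\phi$ be admissible. Among the representations of $p$ whose cost is at most
a given number, every shortest one has distinct labelings and length at most
$\kappa$.
\end{lemma}

\begin{theorem}\label{thm:main}
Every admissible $\phi$ has a tightest convex extension. For all
$(\theta,y)\in\Theta\times\conv Y$,
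\begin{equation}\label{eq:main}
\phi^{**}(\theta,y)=\inf_{\lambda\in\Lambda(y)}\Psi(\theta,\lambda)
=\psi_\kappa(\theta,y).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every pair $(\Theta,Y)$, there are an admissible $\phi$ and a point $p$ with
$\phi^{**}(p)<\psi_{\kappa-1}(p)$.
\end{theorem}

We note three features of these results.
\begin{itemize}
\item They need neither $|Y|>|S|$, nor closedness or boundedness of $\Theta$, nor
continuity of $\phi$.
\item Sets of $m+|S|+1$ labelings always suffice. The count $|S|+1$ in
\eqref{eq:rho} omits the $m$ equations that fix the average of the parameters.
\item Every $\lambda\in\Lambda(y)$ gives an upper bound on $\phi^{**}(\theta,y)$.
In particular, $\phi^{**}\le\psi_{|S|+1}\le\rho$ whenever $|Y|>|S|$.
\end{itemize}

\section{Scope of the Original Formula}\label{sec:scope}

In this section, $|Y|>|S|$. As $\lambda_{yY'}$ need not be unique,
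\eqref{eq:rho} has a second, more favorable reading, in which one minimizes also
over the choice of $\lambda_{yY'}$, separately for each $\theta$. This reading
gives $\psi_{|S|+1}$. We treat both.

\subsection{Valid Cases}

\begin{theorem}\label{thm:scope}
\leavevmode
\begin{itemize}
\item[(a)] Let $\Theta$ have more than one point. Then $\phi^{**}=\rho$ for all
admissible $\phi$ iff $Y$ is affinely independent.
\item[(b)] We have $\phi^{**}=\psi_{|S|+1}$ for all admissible $\phi$ iff
$|Y|=|S|+1$ or $\dim\Theta+\dim Y\le|S|$.
\end{itemize}
\end{theorem}

The tractable extensions of \citet[Section~4]{SA} depend on their main theorem
only through the following case.

\begin{corollary}\label{cor:binary}
For $Y=\{0,1\}$, admissible $\phi$ and $(\theta,y)\in\Theta\times[0,1]$,
\[
\phi^{**}(\theta,y)=\inf_{\theta^0,\theta^1\in\Theta}\big\{
(1-y)\phi(\theta^0,0)+y\phi(\theta^1,1)\ \big|\
(1-y)\theta^0+y\theta^1=\theta\big\}.
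\]
\end{corollary}

For full-dimensional $Y$, all that $\rho$ lacks is convexity in $\theta$.

\begin{corollary}\label{cor:hull}
Let $\dim Y=|S|$, let $\phi$ be admissible and let $y\in\conv Y$. Then
$\phi^{**}(\cdot,y)$ is the greatest convex minorant of $\rho(\cdot,y)$ on
$\Theta$. In particular, the two functions have the same infimum.
\end{corollary}

\subsection{Hinge Loss with L2 Regularization}

Restricting attention to risks does not rescue either reading. Consider
\[
Y=\{000,\ 100,\ 010,\ 001,\ 111\},
\]
which encodes the five clusterings of three objects by one label per pair. In
\eqref{eq:risk}, take $\Theta=\mathbb{R}$, $\omega(\theta)=\theta^2$, $C=3$,
$(x_1,x_2,x_3)=(2,2,-1)$ and the hinge loss
$l(r,z_s)=\max\{0,1-(2z_s-1)r\}$.

\begin{lemma}\label{lem:hinge}
For this risk and $y=(\frac13,\frac13,\frac13)$,
\[
\phi^{**}(0,y)\le\tfrac{23}{12}<\tfrac{19}{9}\le\psi_4(0,y)\le\rho(0,y).
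\]
\end{lemma}

\section{Conclusion}

Sets of $|S|+1$ labelings do not in general yield the tightest convex extension.
The correct number is $\min\{|Y|,\dim\Theta+\dim Y+1\}$, and the weights of the
labelings must be allowed to depend on the parameters. With these changes, the
characterization follows from the choice of a shortest convex combination.

\begin{thebibliography}{9}

\bibitem[Ceria and Soares(1999)]{CS}
S.~Ceria and J.~Soares.
Convex programming for disjunctive convex optimization.
\emph{Mathematical Programming}, 86:595--614, 1999.

\bibitem[Jach et~al.(2008)]{JMW}
M.~Jach, D.~Michaels and R.~Weismantel.
The convex envelope of $(n-1)$-convex functions.
\emph{SIAM Journal on Optimization}, 19:1451--1466, 2008.

\bibitem[Khajavirad and Sahinidis(2013)]{KS}
A.~Khajavirad and N.~V. Sahinidis.
Convex envelopes generated from finitely many compact convex sets.
\emph{Mathematical Programming}, 137:371--408, 2013.

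\bibitem[Rockafellar(1970)]{R}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shcherbatyi and Andres(2016)]{SA}
I.~Shcherbatyi and B.~Andres.
Convexification of learning from constraints.
arXiv:1602.06746, 2016. Proceedings version: doi:10.1007/978-3-319-45886-1\_7.

\bibitem[Tawarmalani and Sahinidis(2002)]{TS}
M.~Tawarmalani and N.~V. Sahinidis.
\emph{Convexification and Global Optimization in Continuous and Mixed-Integer
Nonlinear Programming}. Kluwer, 2002.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Corrected Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Take a shortest such representation. If $y_i=y_j$ for some $i\ne j$, replace
$p_i$ and $p_j$ by the point
$(\lambda_ip_i+\lambda_jp_j)/(\lambda_i+\lambda_j)$, with weight
$\lambda_i+\lambda_j$. As $\Theta$ and $\phi(\cdot,y_i)$ are convex, this is a
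shorter representation of no greater cost. So the labelings are distinct, and
$k\le|Y|$.

Suppose that $\sum_i\mu_i=0$ and $\sum_i\mu_ip_i=0$ for some $\mu\neq0$.
Replacing $\mu$ by $-\mu$ if necessary, assume $\sum_i\mu_i\phi(p_i)\ge0$. Some
$\mu_i$ is positive; let $\tau=\min\{\lambda_i/\mu_i\mid\mu_i>0\}$. The weights
$\lambda_i-\tau\mu_i$ are non-negative, and at least one is zero. Dropping the
zero terms again leaves a shorter representation of $p$ of no greater cost. So
the $p_i$ are affinely independent, and
$k\le\dim(\Theta\times Y)+1=\dim\Theta+\dim Y+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $p=(\theta,y)\in\Theta\times\conv Y$ has a representation with all
$\theta_i=\theta$. Let $F(p)\in\mathbb{R}_0^+$ be the infimum of the costs of all
representations of $p$. By Lemma~\ref{lem:short}, $F=\psi_\kappa=\psi_{|Y|}$.
These are the two expressions in \eqref{eq:main}, so it remains to show that $F$
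is the tightest convex extension.

\emph{$F$ is convex.} Let $0<u<1$. Multiply the weights of a representation of
$p$ by $u$, multiply those of a representation of $q$ by $1-u$, and concatenate.
The result represents $up+(1-u)q$. Taking infima of the costs gives
$F(up+(1-u)q)\le uF(p)+(1-u)F(q)$.

\emph{$F$ extends $\phi$.} Let $p=(\theta,y)$ with $y\in Y$. As $y$ is a vertex
of the cube $[0,1]^S$, every representation of $p$ has all $y_i=y$. The only one
with distinct labelings thus consists of $p$ alone. Hence
$F(p)=\psi_\kappa(p)=\phi(p)$.

\emph{$F$ is tightest.} For every convex extension $g$ and every representation
of $p$, Jensen's inequality gives
$g(p)\le\sum_i\lambda_ig(p_i)=\sum_i\lambda_i\phi(p_i)$. Hence $g\le F$.
\end{proof}

\subsection{Optimality of the Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $\psi_0=\infty$, we may assume $\kappa\ge2$. Let $d=\dim Y$ and
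$r=\kappa-d-1$, so that $0\le r\le\dim\Theta$. Choose distinct
$z_0,\dots,z_{d+r}\in Y$ with $z_0,\dots,z_d$ affinely independent, and choose
affinely independent $b_0,\dots,b_r\in\Theta$. Define $\kappa$ points by
\[
q_i=(b_0,z_i)\quad(0\le i\le d),\qquad
q_{d+j}=(b_j,z_{d+j})\quad(1\le j\le r).
\]
They are affinely independent. Indeed, if $\sum_i\mu_i=0$ and
$\sum_i\mu_iq_i=0$, the parameter coordinates give
$\sum_{j\ge1}\mu_{d+j}(b_j-b_0)=0$. Thus $\mu_i=0$ for $i>d$, and then the label
coordinates give $\mu=0$. So the $q_i$ span a simplex, and its barycenter $p$
has distance $\delta>0$ from the union of its proper faces.

Put $q(z_i)=q_i$, and put $q(z)=q_0$ for every other $z\in Y$. The function
$\phi(\theta,z)=\|(\theta,z)-q(z)\|_2$ is admissible and vanishes at every $q_i$.
Hence $\phi^{**}(p)=0$. For a representation of $p$ of length less than $\kappa$,
the point $\sum_i\lambda_iq(y_i)$ lies in a proper face. By the triangle
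inequality, the cost is at least $\|p-\sum_i\lambda_iq(y_i)\|_2\ge\delta$. Thus
$\psi_{\kappa-1}(p)\ge\delta$.
\end{proof}

\subsection{The Original Formula}

\begin{proof}[Proof of Theorem~\ref{thm:scope}]
(a) If $Y$ is affinely independent, then $|Y|=|S|+1$ and
$\Lambda(y)=\{\lambda_{yY}\}$. So \eqref{eq:main} reads $\phi^{**}=\rho$.

Otherwise, take an affine dependence of $Y$ and normalize its positive and
negative parts. This gives a point $y$ and $\alpha,\beta\in\Lambda(y)$ with
disjoint supports. Choose $a\ne b$ in $\Theta$. Let $c(z)=a$ for
$z\in\supp\alpha$, let $c(z)=b$ for all other $z\in Y$, and let
$\phi(\theta,z)=\|\theta-c(z)\|_2^2$. For $u\in[0,1]$, the choice
$\lambda=u\alpha+(1-u)\beta$ and $t=c$ shows that
$\phi^{**}(ua+(1-u)b,y)=0$. On the other hand, Jensen's inequality gives, for
every $\lambda\in\Lambda(y)$,
\[
\Psi(\theta,\lambda)\ge\Big\|\theta-\sum_{z\in Y}\lambda(z)\,c(z)\Big\|_2^2 .
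\]
So each of the finitely many terms in \eqref{eq:rho} vanishes for at most one
$\theta$. Thus $\rho(\cdot,y)$ has finitely many zeros, while
$\phi^{**}(\cdot,y)$ vanishes on a segment.

(b) As $\psi_k$ is non-increasing in $k$, Theorems~\ref{thm:main} and
\ref{thm:sharp} show that $\phi^{**}=\psi_k$ for all admissible $\phi$ iff
$k\ge\kappa$. Put $k=|S|+1$ and use $|Y|\ge|S|+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Apply \eqref{eq:main} with $\Lambda(y)=\{(1-y,y)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
By Theorem~\ref{thm:main}, $\phi^{**}(\cdot,y)$ is a convex minorant of
$\rho(\cdot,y)$. Let $g$ be any such minorant.

Every vertex $\nu$ of $\Lambda(y)$ has affinely independent support. Otherwise, a
dependence $\mu$ on the support would give $\nu\pm\varepsilon\mu\in\Lambda(y)$
for small $\varepsilon>0$. Since $\dim Y=|S|$, the support extends to an affinely
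independent $Y'\subseteq Y$ of size $|S|+1$. Then $\nu=\lambda_{yY'}$, and so
$g\le\Psi(\cdot,\nu)$.

Now let $\lambda\in\Lambda(y)$ and $t:Y\to\Theta$ satisfy
$\sum_z\lambda(z)t(z)=\theta$. Write $\lambda=\sum_j\gamma_j\nu_j$ as a convex
combination of vertices of $\Lambda(y)$, and let
$\theta_j=\sum_z\nu_j(z)t(z)\in\Theta$. Then $\theta=\sum_j\gamma_j\theta_j$, and
\[
g(\theta)\le\sum_j\gamma_j\,g(\theta_j)
\le\sum_j\gamma_j\,\Psi(\theta_j,\nu_j)
\le\sum_z\lambda(z)\,\phi(t(z),z).
\]
The infimum over $\lambda$ and $t$ gives $g(\theta)\le\phi^{**}(\theta,y)$. For
the last claim, let $g$ be the constant $\inf_\theta\rho(\theta,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Solving the four equations that define $\Lambda(y)$ shows that it consists of the
vectors $\lambda_\alpha$, $0\le\alpha\le\frac13$, in the table below. The lower
bounds there follow from $\max\{0,r\}\ge r$ and $\max\{0,r\}\ge0$.
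\begin{center}
\begin{tabular}{lllrr}
\toprule
$z$ & $\lambda_\alpha(z)$ & Lower bound on $\phi(\theta,z)$
& $t_0(z)$ & $\phi(t_0(z),z)$\\
\midrule
$000$ & $2\alpha$ & $\theta^2+3+3\theta$ & $-1/2$ & $7/4$\\
$111$ & $\alpha$ & $\theta^2+1+\theta$ & $1/2$ & $7/4$\\
$100$ & $1/3-\alpha$ & $\theta^2+3-\theta$ & $1/2$ & $11/4$\\
$010$ & $1/3-\alpha$ & $\theta^2+3-\theta$ & $1/2$ & $11/4$\\
$001$ & $1/3-\alpha$ & $\theta^2+1+\theta$ & $-1/2$ & $3/4$\\
\bottomrule
\end{tabular}
\end{center}
Under $\lambda_{1/6}$, the parameters $t_0$ average to $0$. Hence
\[
\phi^{**}(0,y)\le\tfrac13\cdot\tfrac74
+\tfrac16\big(\tfrac74+\tfrac{11}4+\tfrac{11}4+\tfrac34\big)=\tfrac{23}{12}.
\]

The support of $\lambda_\alpha$ has at most four elements only for
$\alpha\in\{0,\frac13\}$. Let $t$ average to $0$ under $\lambda_\alpha$. If
$\alpha=\frac13$, then $t(000)=-u$ and $t(111)=2u$ for some $u$, and the cost is
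at least
\[
\tfrac23(u^2+3-3u)+\tfrac13(4u^2+1+2u)=2\big(u-\tfrac13\big)^2+\tfrac{19}{9}.
\]
If $\alpha=0$, let $u$ be the mean of $t(100)$ and $t(010)$, so that
$t(001)=-2u$. By Jensen's inequality, the cost is at least
\[
\tfrac23(u^2+3-u)+\tfrac13(4u^2+1-2u)=2\big(u-\tfrac13\big)^2+\tfrac{19}{9}.
\]
Thus $\psi_4(0,y)\ge\frac{19}{9}$. Finally, $\psi_4\le\rho$ by definition.
\end{proof}

\end{document}
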